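\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm, hyperref}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{thmA}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{A short proof of universality for zeros of random real polynomials \\ with fixed coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a real polynomial of degree $n-1$ in which finitely many top coefficients are fixed and the others are i.i.d., with zero mean, unit variance, and finite moments of all orders. King and Swaminathan showed that if the polynomial is monic, or more generally if the fixed coefficients satisfy a ``niceness'' condition, then it has exactly $j$ real zeros with probability $n^{-3/4+o(1)}$, for each fixed $j \equiv n-1 \pmod 2$. We give a short proof of this result and of its companion on positivity above a small threshold. Apart from classical tools, we use only the positivity theorem of Dembo, Poonen, Shao, and Zeitouni for fully random polynomials, with the known value of its exponent. The proof extends the upper bound from $o(\log n/\log\log n)$ real zeros to $o(\log n)$ sign changes. We also show by example that, when the leading coefficient is random, niceness must include a condition on that coefficient.
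\end{abstract}

\section{Introduction}

Throughout, $a_0,a_1,\dots$ are i.i.d.\ real random variables with zero mean, unit variance, and finite moments of all orders. Put
$$f_n(x) := x^{n-1}+\sum_{i=0}^{n-2}a_ix^i, \qquad f_n^*(x) := \sum_{i=0}^{n-1}a_ix^i, \qquad \sigma_n(x) := \Big(\sum_{i=0}^{n-1}x^{2i}\Big)^{1/2}.$$
Dembo, Poonen, Shao, and Zeitouni (DPSZ) found the order of the probability that the fully random polynomial $f_n^*$ is everywhere positive \cite[Theorem 1.3]{DPSZ02}. Their exponent was later evaluated in \cite{PS18} and \cite[Proposition 5]{FTZ22}. The combined statement is as follows.

\begin{thmA}
Let $\gamma_n\colon\R\to\R$ be non-random, with $n^{\theta}\sup_x|\gamma_n(x)|\to0$ for some $\theta>0$. As $n\to\infty$ through odd integers,
$$\P\big(f_n^*(x)>\gamma_n(x)\sigma_n(x),\ \forall x\in\R\big)=n^{-3/4+o(1)}.$$
\end{thmA}

Fixing a coefficient usually means conditioning on a null event, so Theorem A does not apply to the monic polynomial $f_n$. King and Swaminathan \cite{KS24} showed that the exponent is nevertheless the same. The purpose of this paper is to give a much shorter proof of their results. In the monic case, we prove:

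\begin{theorem}\label{thm-monic}
Fix $j\ge0$. As $n\to\infty$ with $n-1\equiv j\pmod 2$, the polynomial $f_n$ has exactly $j$ real zeros, all simple, with probability $n^{-3/4+o(1)}$. In particular, for odd $n$, it is everywhere positive with probability $n^{-3/4+o(1)}$. If $1\le j_n=o(\log n)$, then $f_n$ has at most $j_n$ real zeros with probability $n^{-3/4+o(1)}$.
\end{theorem}

This contains \cite[Theorems 1 and 2]{KS24}, and it is a special case of the theorems below.

\subsection{Polynomials with multiple fixed coefficients}

Fix $k\ge1$, a set $S\subset\{1,\dots,k\}$, and real numbers $c_i$ for $i\in S$, with $c_1>0$ if $1\in S$. For $n>k$, let
$$f_{n,S}(x):=\sum_{i\in S}c_ix^{n-i}+\sum_{i\in\{1,\dots,n\}\smallsetminus S}a_{n-i}x^{n-i}.$$
The set $S$, the $c_i$, and the law of $a_0$ are called the \emph{coefficient data}. Bad data can force real zeros, so the lower bounds need a hypothesis.

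\begin{definition}\label{def-nice}
The data are \emph{nice} if there is an even $s>k$ such that, with positive probability, $f_{s,S}$ has no real zero with $|x|>1$ and its coefficient of $x^{s-1}$ is positive.
\end{definition}

When $1\in S$, this is exactly \cite[Definition 3]{KS24}; for $1\notin S$, see Remark~\ref{rmk-nice}. Monic data are nice with $s=2$, because $\E(a_0^2)=1$ implies $\P(|a_0|\le1)>0$. For $n$ odd and $\gamma_n$ as in Theorem A, define
$$P_{n,S,\gamma_n}:=\P\Big(f_{n,S}(x)>\gamma_n(x)\sqrt{\E\big(f_{n,S}(x)^2\big)},\ \forall x\in\R\Big).$$

\begin{theorem}[cf.\ {\cite[Theorem 4]{KS24}}]\label{thm-pos}
For all data, $P_{n,S,\gamma_n}\le n^{-3/4+o(1)}$. For nice data, $P_{n,S,\gamma_n}=n^{-3/4+o(1)}$.
\end{theorem}

Let $P_{n,j,S}$ be the probability that $f_{n,S}$ has exactly $j$ real zeros, all of them simple. By a \emph{sign change} we mean a real zero of odd multiplicity.

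\begin{theorem}[cf.\ {\cite[Theorem 7]{KS24}}]\label{thm-zeros}
Fix $j\ge0$, and let $1\le j_n=o(\log n)$.
\begin{enumerate}
\item[(a)] For all data, $f_{n,S}$ has at most $j_n$ sign changes with probability at most $n^{-3/4+o(1)}$. The same bound therefore holds for the probability of at most $j_n$ real zeros, and for $P_{n,j,S}$.
\item[(b)] For nice data, $P_{n,j,S}=n^{-3/4+o(1)}$ as $n\to\infty$ with $n-1\equiv j\pmod2$. Taking $j\in\{0,1\}$, all the bounds in (a) that involve $j_n$ are then equalities.
\item[(c)] Parts (a) and (b) remain true if $P_{n,j,S}$ denotes the probability of exactly $j$ simple real zeros, with no restriction on multiple zeros.
\end{enumerate}
\end{theorem}

The proofs also allow a growing number of vanishing coefficients. The next result is proved in \cite[Theorems 8 and 9]{KS24} for $k=n^{o(1/\sqrt{\log n})}$ in the case of positivity ($k=n^{o(1)}$ if the $a_i$ are Gaussian), and for $k=o(\log n)$ in the case of $j$ zeros.

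\begin{theorem}\label{thm-grow}
Let $1\le k=k(n)=n^{o(1)}$, let $S=\{1,\dots,k\}$, and let $c_1=1$ and $c_2=\dots=c_k=0$. Then all the conclusions of Theorems~\ref{thm-pos} and~\ref{thm-zeros} for nice data hold.
\end{theorem}

\begin{remark}\label{rmk-nice}
The definition of niceness in \cite{KS24} omits the clause about the coefficient of $x^{s-1}$, although the proof in \cite[\S3.3]{KS24} uses its positivity. When $1\notin S$, the clause cannot be dropped. Take $S=\{2\}$ and $n$ odd.
\begin{enumerate}
\item Let $c_2=3$, and let $a_0$ equal $-4$ with probability $\frac1{17}$ and $\frac14$ otherwise. With positive probability $f_{4,S}=-4x^3+3x^2+\frac14x+\frac14$, which has no zero with $|x|>1$. But $4^{1-n}f_{n,S}(-4)\le\frac14-\frac34+\frac13<0$ always, so $P_{n,S,0}=0$.
\item Let $c_2=10$, and let $a_0$ be uniform on $\{0,\pm\sqrt{3/2}\}$. With positive probability $f_{4,S}=10x^2$. But $f_{n,S}(-2)<0<f_{n,S}(2)$ always, so $P_{n,0,S}=0$.
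\end{enumerate}
For Theorem~\ref{thm-zeros}, it is enough that the coefficient of $x^{s-1}$ be nonzero, since $f_{n,S}$ may be replaced by $-f_{n,S}$.
\end{remark}

\subsection{Summary of related earlier work}

Kac \cite{Kac43} computed the density of real zeros of $f_n^*$ for Gaussian coefficients, and found about $\frac2\pi\log n$ of them on average. DPSZ determined the probability of having $j$ real zeros, or $o(\log n/\log\log n)$ of them. More recently, Can and Nguyen \cite{CN23} proved polynomial bounds for the whole lower tail of the number of real zeros, and Ghosal and Mukherjee \cite{GM24} obtained the exponent for having no real zeros assuming only zero mean and finite variance. These works concern polynomials with no fixed coefficients.

The only earlier proof of the fixed-coefficient theorems that we know is that of \cite{KS24}. It uses Theorem A together with several estimates from inside the DPSZ proof, and reworks other parts of that proof. Its steps include a covariance comparison for Gaussian polynomials with missing terms, a dyadic construction for the block containing the fixed coefficients, and a separate construction of $j$ zeros for each parity of $j$. We replace these steps with three observations.
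\begin{enumerate}
\item The margin in Theorem A absorbs the top block on $[-1,1]$, and outside $[-1,1]$ a nice top block has the favorable sign. This gives the lower bound for positivity in a few lines.
\item The fixed coefficients are smaller than the error we can afford in the Gaussian coupling. One application of Slepian's lemma then serves for all the upper bounds.
\item Runs of odd length and alternating sign among the lowest coefficients create positive zeros, which Descartes' rule counts, and create no zeros in $[-1,0]$. This reduces $j$ zeros to positivity, for both parities at once.
\end{enumerate}
In particular, we neither use nor reprove the intermediate Gaussian result \cite[Theorem 6]{KS24}.

Several ideas below are borrowed. Splitting off the top terms is the starting point of \cite{KS24}. Coupling the even and odd coefficients separately and summing by parts is from \cite[\S5]{DPSZ02}. The scheme for the upper bound, which discards the intervals containing zeros, sums over sign patterns, and appeals to Slepian's lemma, is that of \cite[\S7]{DPSZ02}, also followed in \cite[\S4.2]{KS24}. Producing zeros from $o(\log n)$ low coefficients, arranged in blocks of rapidly growing length, is from \cite[\S8]{DPSZ02}. Ordering coefficients within consecutive pairs appears in \cite[\S3.3]{KS24}, in an argument modeled on \cite[Lemma 5.2]{DPSZ02}.

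\subsection{Organization}

We prove Theorem~\ref{thm-pos} in \S\ref{sec-pos} and Theorem~\ref{thm-zeros} in \S\ref{sec-zeros}, in each case treating the lower bound first. Theorem~\ref{thm-grow} is deduced in \S\ref{sec-grow}. We always take $n$ large. Implied constants may depend on the data and on fixed parameters, but not on $n$ or $x$.

\section{Proof of Theorem~\ref{thm-pos} --- positivity}\label{sec-pos}

We may assume that $n^\theta\sup_x|\gamma_n(x)|\to0$ with $\theta\in(0,1)$. By Cauchy--Schwarz, $\E(f_{n,S}(x)^2)\le(1+\sum_{i\in S}c_i^2)\,\sigma_n(x)^2$. Hence
\begin{equation}\label{eq-sandwich}
\P\big(f_{n,S}>n^{-\theta}\sigma_n\text{ on }\R\big)\le P_{n,S,\gamma_n}\le\P\big(f_{n,S}>-n^{-\theta}\sigma_n\text{ on }\R\big).
\end{equation}

\subsection{Lower bound}

By \eqref{eq-sandwich}, it suffices to prove the following.

\begin{proposition}\label{prop-low}
For nice data, fixed $\theta\in(0,1)$, and odd $n$, we have $\P\big(f_{n,S}>n^{-\theta}\sigma_n\text{ on }\R\big)\ge n^{-3/4+o(1)}$.
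\end{proposition}

\begin{proof}
Take $s$ as in Definition~\ref{def-nice}. If $T$ has degree $s-1$, a positive leading coefficient, and no real zero with $|x|>1$, then for some integer $K\ge1$ we have
\begin{equation}\label{eq-top}
xT(x)\ge0\ \text{ for }|x|\ge1,\qquad |xT(x)|\le K\ \text{ for }|x|\le1,\qquad |x|\sigma_s(x)\le K\big(1+|xT(x)|\big)\ \text{ for all }x.
\end{equation}
The first condition holds because $s$ is even, and the last because both sides grow like $|x|^s$. So we may fix $K$ such that $f_{s,S}$ satisfies \eqref{eq-top} with positive probability.

Let $N=n-s$, which is odd, and write $f_{n,S}=f_N^*+x^NT$. Here $T$ is independent of $f_N^*$ and has the law of $f_{s,S}$. By Theorem A, with probability $n^{-3/4+o(1)}$ both \eqref{eq-top} holds and $f_N^*>N^{-\theta/2}\sigma_N$ on $\R$. Assume this event. For $|x|\ge1$ we have $x^NT\ge0$. For $|x|\le1$ we have
$$|x^NT|\le Kx^{N-1}\le KN^{-1/2}\sigma_N\le\tfrac14N^{-\theta/2}\sigma_N.$$
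Thus, on all of $\R$,
$$f_{n,S}\ge\tfrac12N^{-\theta/2}\sigma_N+|x^NT|.$$
On the other hand, the last condition in \eqref{eq-top} gives
$$\sigma_n\le\sigma_N+|x|^N\sigma_s\le\sigma_N+Kx^{N-1}+K|x^NT|\le2K\big(\sigma_N+|x^NT|\big).$$
Therefore $f_{n,S}\ge N^{-\theta/2}\sigma_n/(4K)>n^{-\theta}\sigma_n$ on $\R$.
\end{proof}

\subsection{Upper bound}\label{sec-posup}

Here $n$ may have either parity. Let $N$ be the odd member of $\{n,n+1\}$, and let $G(x)=\sum_{i<N}\xi_ix^i$, where the $\xi_i$ are independent standard normal variables. We use three classical results.

\smallskip
\noindent\emph{Strong approximation} \cite[Theorem 4]{KMT76}. For fixed $\varepsilon>0$ and each $M$, one can couple $a_0,\dots,a_{M-1}$ with $\xi_0,\dots,\xi_{M-1}$ so that $\max_{l\le M}\big|\sum_{i<l}(a_i-\xi_i)\big|\le M^\varepsilon$ with probability $1-O(M^{-2})$.

\smallskip
\noindent\emph{Slepian's lemma} \cite[p.~49]{Adl90}. Let $X$ and $Y$ be centered Gaussian processes on a countable set, with equal variances and with $\E(X_xX_y)\le\E(Y_xY_y)$ for all $x,y$. Then $\P(\inf X\ge u)\le\P(\inf Y\ge u)$ for all $u\in\R$.

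\smallskip
\noindent\emph{Kac's formula} \cite{Kac43}. The expected density of real zeros of $G$ is
$$\varphi(x)=\frac{\sqrt{\E(G^2)\,\E(G'^2)-\E(GG')^2}}{\pi\,\E(G^2)}=\frac1\pi\sqrt{\frac1{(1-x^2)^2}-\frac{N^2x^{2N-2}}{(1-x^{2N})^2}}.$$
Since $\E(G'^2)\le N^2\E(G^2)$, the two expressions give $\pi\varphi(x)\le\min\{N,(1-x)^{-1}\}$ on $[0,1)$.

\begin{lemma}\label{lem-couple}
Fix $\varepsilon>0$. We can couple $f_{n,S}$ with $G$ so that, with probability $1-O(n^{-2})$, all coefficients of $f_{n,S}$ are at most $n^\varepsilon$ in absolute value and
$$|f_{n,S}(x)-G(x)|\le n^\varepsilon\max\{1,|x|\}^{N-1}\quad\text{for all }x\in\R.$$
\end{lemma}

\begin{proof}
Apply strong approximation, with exponent $\varepsilon/2$, separately to the even-indexed and the odd-indexed $a_i$ with $i<N$. By Markov's inequality, we may also assume that $|a_i|\le n^{\varepsilon/2}$ for $i<N$. Now $f_{n,S}$ is obtained from $f_N^*$ by changing at most $k+1$ coefficients, each by $O(n^{\varepsilon/2})$. So, writing $f_{n,S}-G=\sum_{i<N}d_ix^i$, every sum of $d_i$ or of $(-1)^id_i$ over an interval of indices is $O(kn^{\varepsilon/2})$, hence at most $n^\varepsilon$ in absolute value. As $|x|^i$ is monotone in $i$, summation by parts gives the claim.
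\end{proof}

Let $L=\lceil\log N\rceil$, let $I_t=[1-e^{-t},1-e^{-t-1}]$ for $0\le t<L$, and let $I_L=[1-e^{-L},1]$. The \emph{cells of level $t$} are the four images of $I_t$ under $x\mapsto\pm x^{\pm1}$. We assign each shared endpoint to just one cell, so that the $4(L+1)$ cells partition $\R$.

By Kac's formula, the expected number of zeros of $G$ in each $I_t$ is at most $1/\pi<1/3$. The law of $G$ is invariant under $x\mapsto-x$, under reversal of the coefficients, and under negation. It follows that
\begin{equation}\label{eq-third}
\P(G>0\text{ on }J)\ge\tfrac13\quad\text{for every cell }J.
\end{equation}

Fix $\delta\in(0,1)$, and call a cell \emph{inner} if its level is at least $\delta\log n$. The inner cells make up two intervals, one around $1$ and one around $-1$, and there are at most $4\delta\log n+4$ other cells.

\begin{proposition}\label{prop-up}
Let $\mathcal C$ consist of all but $q$ of the inner cells, and choose a sign $\tau_J\in\{\pm1\}$ for each $J\in\mathcal C$. Then, uniformly in these choices,
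$$\P\big(\tau_Jf_{n,S}\ge-n^{-\delta}\sigma_N\text{ on }J,\ \forall J\in\mathcal C\big)\le3^q\,n^{-3/4+5\delta+o(1)}.$$
\end{proposition}

\begin{proof}
If $x$ lies in an inner cell, then $y=\min\{|x|,|x|^{-1}\}$ is at least $1-n^{-\delta}$, so
$$\sigma_N(x)=\max\{1,|x|\}^{N-1}\sigma_N(y)\gg\max\{1,|x|\}^{N-1}n^{\delta/2}.$$
By Lemma~\ref{lem-couple} with $\varepsilon=\delta/12$, the probability in question is therefore at most $\P(A)+O(n^{-2})$, where
$$A:=\big\{\tau_JG\ge-\lambda\sigma_N\text{ on }J,\ \forall J\in\mathcal C\big\},\qquad\lambda:=N^{-\delta/4}.$$

Define a Gaussian process $X$ on $\R$ by $X=\tau_JG$ on each $J\in\mathcal C$ and $X=G_J$ on each remaining cell $J$, where the $G_J$ are independent copies of $G$. Because $N$ is odd, $\E(G(x)G(y))=\sum_{i<N}(xy)^i$ is positive for all $x,y$. The covariance of $X$ at $(x,y)$ is this number, its negative, or zero, and the variances of $X$ and $G$ agree. So Slepian's lemma applies to $X/\sigma_N$ and $G/\sigma_N$ on $\Q$. Together with \eqref{eq-third}, it gives
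$$3^{-(q+4\delta\log n+4)}\,\P(A)\le\P\big(X\ge-\lambda\sigma_N\text{ on }\Q\big)\le\P\big(G\ge-\lambda\sigma_N\text{ on }\Q\big)\le\P\big(G>-2\lambda\sigma_N\text{ on }\R\big).$$
The last probability is $n^{-3/4+o(1)}$ by Theorem A, and $4\log3<5$.
\end{proof}

Now let $n$ be odd, so that $N=n$. Apply Proposition~\ref{prop-up} with $q=0$, all signs positive, and $\delta\le\theta$. By \eqref{eq-sandwich}, we get $P_{n,S,\gamma_n}\le n^{-3/4+5\delta+o(1)}$. Since $\delta$ is arbitrarily small, Theorem~\ref{thm-pos} follows.

\section{Proof of Theorem~\ref{thm-zeros} --- counting real zeros}\label{sec-zeros}

We use Descartes' rule of signs: the number of positive zeros of a nonzero real polynomial, counted with multiplicity, is at most the number of sign alternations in its sequence of nonzero coefficients.

\subsection{Lower bound}\label{sec-zeroslow}

The support of the law of $a_0$ contains numbers $\alpha<0<\beta$. For $0\le t\le j$, put $v_t=\beta$ if $j-t$ is even and $v_t=\alpha$ if $j-t$ is odd. Given integers $0=m_0<m_1<\dots<m_j$, set $m_{j+1}=\infty$ and define
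$$F(x)=\sum_{i\ge0}b_ix^i,\qquad\text{where }b_i=v_t\text{ for }m_t\le i<m_{t+1}.$$
We call $\{i:m_t\le i<m_{t+1}\}$ the $t$-th \emph{run}.

\begin{lemma}\label{lem-F}
One can choose $m_t\equiv t\pmod2$ and $r\in(0,1)$ so that $F(r)>0$ and $F$ has exactly $j$ zeros in $[0,r]$, all simple.
\end{lemma}

\begin{proof}
We choose the $m_t$ and points $0<x_0<\dots<x_j<1$ in turn. Given $m_0,\dots,m_t$, let $F_t$ be the series in which the $t$-th run never ends. Then $F_t(x)=v_t/(1-x)+O(1)$ as $x\uparrow1$, so we can choose $x_t$, beyond the earlier points, where $F_t$ has the sign of $v_t$. If $t<j$, choose $m_{t+1}$ of the required parity and so large that $(\beta-\alpha)x_t^{m_{t+1}}/(1-x_t)<|F_t(x_t)|$.

Then $F(x_t)$ has the sign of $v_t$ for every $t$. Taking $r=x_j$, we get $F(r)>0$ and at least $j$ zeros in $(0,r)$. But $(1-x)F(x)$ is a polynomial with $j+1$ terms and nonzero constant term. By Descartes' rule, it has at most $j$ nonnegative zeros, counted with multiplicity.
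\end{proof}

Since $F(0)\ne0$, the conclusion of Lemma~\ref{lem-F} is stable under perturbations that are small in $C^1[0,r]$. So there is $\kappa>0$ such that every polynomial $g=\sum g_ix^i$ with
\begin{equation}\label{eq-close}
\sum_{i\ge0}(i+1)\,|g_i-b_i|\,r^i\le\kappa
\end{equation}
has $g(0)\neq0$, $g(r)>0$, and exactly $j$ zeros in $[0,r]$, all simple. Fix a positive $\eta<\min\{|\alpha|,\beta\}$ with $\eta\sum_{i\ge0}(i+1)r^i\le\kappa/2$. Let $p>0$ be the smaller of $\P(|a_0-\alpha|<\eta)$ and $\P(|a_0-\beta|<\eta)$.

Now fix a small $\rho>0$, and let $m$ be the least integer with $m\equiv j\pmod2$ and $r^m\le n^{-2\rho}$. Write
$$f_{n,S}=B+x^mH,\qquad B=\sum_{i<m}a_ix^i.$$
Then $H$ is independent of $B$ and has the law of $f_{n-m,S}$, and $n-m$ is odd. The indices $i<m$ form $j$ runs of odd length, followed by a truncated run of even length. Within each run, group consecutive indices into pairs, starting from the left; this leaves the last index of each odd run single. Consider three conditions:

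\smallskip
\indent\textbf{H1}:\quad $|a_i-b_i|<\eta$ for all $i<m$, and $|a_i|\ge|a_{i+1}|$ for each pair $(i,i+1)$.\\
\indent\textbf{H2}:\quad $H>(n-m)^{-1/4}\sigma_{n-m}$ on $\R$.\\
\indent\textbf{H3}:\quad Every coefficient of $f_{n,S}$ is at most $n^\rho$ in absolute value.
\smallskip

By exchangeability within pairs, $\P(\mathbf{H1})\ge(p/2)^m\gg n^{-C\rho}$, where $C$ does not depend on $\rho$. Condition \textbf{H2} is independent of \textbf{H1} and has probability at least $n^{-3/4+o(1)}$, by Proposition~\ref{prop-low}. Condition \textbf{H3} fails with probability $O(n^{-2})$, by Markov's inequality. So if $C\rho<1$, all three hold with probability at least $n^{-3/4-C\rho+o(1)}$. When they do, we locate the real zeros of $f_{n,S}$ as follows.

\begin{itemize}
\item \emph{On $[0,r]$.} Both $f_{n,S}$ and $B$ satisfy \eqref{eq-close}, because the terms with $i\ge m$ contribute $O(n^\rho mr^m)=o(1)$. So $f_{n,S}$ has exactly $j$ zeros here, all simple.

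\item \emph{On $(r,\infty)$.} The coefficients of $B$ alternate in sign $j$ times, and $B$ already has $j$ zeros in $(0,r)$. By Descartes' rule it has no further positive zeros, so $B>0$ here. Since $H>0$, we get $f_{n,S}>0$.

\item \emph{On $[-1,0)$.} Let $i$ be a single index, or the first index of a pair, in the $t$-th run. Then $i\equiv t\pmod2$, so $a_ix^i$ has sign $(-1)^{j-t}(-1)^t=(-1)^j$. In each pair, $|a_ix^i|\ge|a_{i+1}x^{i+1}|$. Hence $(-1)^jB\ge0$. Also $(-1)^jx^mH>0$, so $f_{n,S}\ne0$.

\item \emph{On $(-\infty,-1)$.} Here $|B|\ll|x|^m\log n$, whereas $H>(n-m)^{1/4}$. So $f_{n,S}\ne0$.
\end{itemize}

Thus $P_{n,j,S}\ge n^{-3/4-C\rho+o(1)}$. Letting $\rho\to0$ gives the lower bound in (b), and hence also the one in (c).

\subsection{Upper bound}

We keep the notation of \S\ref{sec-posup}. Suppose that at most $j_n$ inner cells contain a sign change of $f_{n,S}$, and discard these cells. The remaining inner cells form at most $j_n+2$ intervals, on each of which $f_{n,S}\ge0$ or $f_{n,S}\le0$. So one of the events in Proposition~\ref{prop-up} occurs, with $q\le j_n$. Writing $M=4(L+1)\asymp\log n$, the number of choices for the discarded cells and the signs is at most
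$$2^{j_n+2}\sum_{q\le j_n}\binom Mq\le2^{j_n+2}\Big(\frac{eM}{j_n}\Big)^{j_n}=n^{o(1)},$$
since $j_n=o(M)$. As $3^{j_n}=n^{o(1)}$ too, we obtain
\begin{equation}\label{eq-few}
\P\big(\text{at most $j_n$ inner cells contain a sign change of }f_{n,S}\big)\le n^{-3/4+5\delta+o(1)}.
\end{equation}
Letting $\delta\to0$ proves (a), and completes the proofs of (b) and of Theorem~\ref{thm-monic}.

\subsection{Multiple zeros}

This subsection is needed only for the upper bound in (c). A sign change is either a simple zero or a zero of multiplicity at least $3$. So that bound follows from \eqref{eq-few}, with $j_n=j+j_0$, and the next lemma.

\begin{lemma}
For fixed $\delta$, there is a constant $j_0\ge1$ such that, with probability $1-O(n^{-2})$, at most $j_0$ inner cells contain a zero of $f_{n,S}$ of multiplicity at least $3$.
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem-couple}, with $\varepsilon=\delta/12$. The conclusions of that lemma and the law of $G$ are preserved by $x\mapsto-x$ and by reversing the $N$ coefficients, so it suffices to treat the inner cells $I_t\subset[0,1]$. On $I_t$ we have
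$$\sigma_N^2\asymp e^t,\qquad\sum_{i<N}x^i\ll e^t,\qquad|f_{n,S}'''|\ll n^\varepsilon e^{4t}.$$
Place in $I_t$ a grid of $O(e^{t/3})$ points with mesh $e^{-4t/3}$. If $I_t$ contains a zero of multiplicity at least $3$, then $|f_{n,S}|\ll n^\varepsilon$ at the nearest grid point, by Taylor's theorem. Thus $|G|/\sigma_N\le C'n^\varepsilon e^{-t/2}$ at some grid point, for a constant $C'$. Call $I_t$ \emph{bad} if this last property holds.

Let $\ell=\lceil36/\delta\rceil$. For $x\in I_t$ and $y\in I_u$ with $t<u$, the correlation of $G(x)$ and $G(y)$ lies between $0$ and $\sum_{i<N}x^i/(\sigma_N(x)\sigma_N(y))\ll e^{(t-u)/2}$. So there is an integer constant $D$ with the following property. At any $\ell$ points whose levels are pairwise at least $D$ apart, the covariance matrix of $G/\sigma_N$ has all eigenvalues at least $\frac12$, and hence the joint density is at most $1$. By a union bound over grid points, $\ell$ given inner cells with such levels $t_1,\dots,t_\ell$ are all bad with probability
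$$\ll\prod_{i=1}^\ell e^{t_i/3}\,n^\varepsilon e^{-t_i/2}\le n^{-\ell\delta/12}\le n^{-3}.$$
There are $O((\log n)^\ell)$ choices of levels, and any $\ell D$ levels include $\ell$ that are pairwise at least $D$ apart. So we may take $j_0=4\ell D$.
\end{proof}

\section{Proof of Theorem~\ref{thm-grow} --- a growing number of fixed coefficients}\label{sec-grow}

The upper bounds used the fixed coefficients only through $\sum c_i^2=O(1)$ and the inequality $kn^{\varepsilon/2}=o(n^\varepsilon)$ in Lemma~\ref{lem-couple}. Both remain true.

The lower bounds used them only through $\sum c_i^2=O(1)$ and Proposition~\ref{prop-low}. The proof of that proposition is unchanged if $s$ and $K$ are $n^{o(1)}$, provided that the top block $T$ satisfies \eqref{eq-top} with probability bounded below. Let $s$ be the even member of $\{k,k+1\}$. Then $xT(x)=x^s+ax$, where $a=0$ if $s=k$, and $a$ has the law of $a_0$ otherwise. With probability at least $\P(|a_0|\le1)>0$, we have $|a|\le1$. In that case $|xT(x)|\le2$ for $|x|\le1$, while for $|x|\ge1$,
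$$xT(x)\ge|x|^s-|x|^{s/2}\ge0\qquad\text{and}\qquad1+xT(x)\ge\tfrac34|x|^s.$$
Since $|x|\sigma_s(x)\le\sqrt s\max\{1,|x|^s\}$, condition \eqref{eq-top} holds with $K=2\sqrt s=n^{o(1)}$. This proves Theorem~\ref{thm-grow}.

\end{document}
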